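\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{Thm}{Theorem}
\newtheorem{Claim}[Thm]{Claim}
\newtheorem{lemma}[Thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[The gain from rare diapause or migration]{The size of the gain from rare diapause or migration in correlated environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A population in an i.i.d.\ environment, spread over sites with equal mean log growth rates, gains $(\Gamma+o(1))/\log\epsilon^{-1}$ in stochastic growth rate from migration at a small rate $\epsilon$. So does a fixed life cycle perturbed by rare diapause. Steinsaltz and Tuljapurkar found this order, with a lower bound on $\Gamma$ that uses a single pair of sites. Assuming that the log rates have finite moments of all orders, we determine how far their bound can be improved.

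For diapause, with any number $d$ of stages and any correlations between vital rates, $\Gamma$ is within absolute constant factors of
$\bigl(\sum_{1\le 2^k<d}(2^{-k}v(2^k))^{2/3}\bigr)^{3/2}$,
where $v(r)$ is the average variance of the difference between log rates $r$ stages apart. The same expression governs nearest-neighbour migration in a spatially homogeneous lattice box, with constants depending on the dimension. On an arbitrary connected network of $d$ sites with two-way links, $\Gamma$ exceeds the bound from the best pair by at most a factor of order $\log^2d$. This factor is attained on planar networks of maximum degree three, and every connected two-way network admits an environment in which the factor is at least of order $\log d$.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Biological motivation}
Dormancy and dispersal both allow a lineage to spread its risk in a fluctuating environment \cite{Co66,ERSS13}. Steinsaltz and Tuljapurkar \cite{ST15,ST18} showed that very little of either is needed. When the sites, or the cohorts of a fixed life cycle, have the same mean log growth rate but fluctuate differently, mixing at rate $\epsilon$ raises the long-run growth rate by an amount of order $1/\log\epsilon^{-1}$.

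This function changes only by a factor of three between $\epsilon=10^{-2}$ and $\epsilon=10^{-6}$. To compare life histories or landscapes, then, one needs the coefficient $\Gamma$ that multiplies it. The lower bound in \cite{ST15} follows a lineage that shuttles between two sites. The upper bound comes from chaining, and its dependence on the number of sites is not tracked. It is left open whether many sites together can do much better than the best two, and how the correlations between them enter.

With two sites the problem is that of the random field Ising chain. There the coefficient is known exactly, and so, under further assumptions, are later terms of the expansion \cite{GG21,DSS24,CGGH25,Co25}. On a lattice the continuous-time analogue is the parabolic Anderson model. For independent sites its coefficient is given by a Brownian optimisation problem \cite{CKM01,CMS02}. For correlated sites Cadel, Tindel and Viens \cite[Theorem 1.5]{CTV08} obtain the logarithmic order, with constants that depend on the covariance in an unspecified way.

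Here we find the dependence on the covariance, up to constant factors, for diapause and for homogeneous lattices. Each dyadic distance contributes what a pair of sites at that distance would give alone, and the contributions combine in the $\ell^{2/3}$ quasi-norm. The total can thus be much larger than their sum. For general two-way networks we find the order of the largest possible advantage of $d$ sites over the best pair.

\subsection{The mathematical problem: Migration}
Let $\M$ be a strongly connected directed graph without loops on $d\ge2$ sites. Write $\delta(x,y)$ for the length of a shortest path from $x$ to $y$, and $\delta_*=\max\delta$ for the diameter. We call $\M$ \emph{two-way} if the reverse of every edge is an edge.

Let $(D_t,A_t)$ be an i.i.d.\ sequence of pairs of matrices. The matrix $D_t$ is diagonal, with entries $\exp X_t^{(x)}$. The matrix $A_t$ is nonnegative, with $\E\log A_t(y,x)>-\infty$ when $x\to y$ is an edge, and $A_t(y,x)=0$ otherwise. Throughout, we assume that $X_t^{(x)}$ and $\log_+A_t(y,x)$ have finite moments of all orders, and that \emph{all the $X_t^{(x)}$ have the same mean}. For a fixed diagonal penalty matrix $\Delta$ put
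\[
R_n=(e^{\epsilon\Delta}D_n+\epsilon A_n)\cdots(e^{\epsilon\Delta}D_1+\epsilon A_1),\qquad
a(\epsilon)=\lim_{n\to\infty}n^{-1}\E\log\|R_n\|,
\]
where $\|\cdot\|$ is the sum of the entries. The \emph{variogram} of the environment is
\[
v(x,y)=\Var\bigl(X_t^{(x)}-X_t^{(y)}\bigr).
\]

\subsection{The corresponding problem for diapause}
The life stages are $j\in\Z/d\Z$, with $d\ge2$. We replace $D_t$ by the matrix $M_t$ whose only nonzero entries are $M_t(j+1,j)=\exp Y_t^{(j)}$. These are the survival rates and, for $j=d-1$, the fecundity. The vectors $Y_t$ are i.i.d.\ with finite moments of all orders. Their coordinates may have different laws and any dependence. We replace $A_t$ by a fixed nonzero nonnegative diagonal matrix $A$. Then $a(0)=d^{-1}\sum_j\E Y_t^{(j)}$, and we define
\begin{equation}\label{E:vdia}
v(r)=\frac1d\sum_{j\in\Z/d\Z}\Var\bigl(Y_t^{(j+r)}-Y_t^{(j)}\bigr).
\end{equation}
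In both models our object is
\begin{equation}\label{E:Gamma}
\Gamma=\lim_{\epsilon\downarrow0}\,(\log\epsilon^{-1})\bigl(a(\epsilon)-a(0)\bigr).
\end{equation}
The limit is taken with the model held fixed. It exists by Lemma \ref{L:reduce}.

The letters $c,C$ denote positive absolute constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. Subscripts indicate any further dependence.

\subsection{Gaussian maxima and entropy}
We use the Sudakov--Fernique inequality in the following form \cite[Theorem 2.2.3]{AT07}. If finite Gaussian families $(Z_a)$ and $(Z'_a)$ have the same means, and $\Var(Z_a-Z_b)\le\Var(Z'_a-Z'_b)$ for all $a,b$, then $\E\max Z_a\le\E\max Z'_a$.

Let $\I$ be a finite family of intervals, any two of which are nested or disjoint. For $\omega,\omega'\in\{0,1\}^\I$, call $I$ a \emph{first disagreement} if $\omega_I\ne\omega'_I$, while $\omega_J=\omega'_J$ for all $J\supsetneq I$. The first disagreements are pairwise disjoint.

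\begin{lemma}\label{L:tree}
Let $w_I\ge0$ satisfy $\sum_{J\subseteq I}w_J\le2w_I$ for all $I\in\I$. Let $(Z_\omega)$ be a centred Gaussian family such that $\Var(Z_\omega-Z_{\omega'})$ is at least the sum of $w_I$ over the first disagreements. Then $\E\max Z_\omega\ge\frac14\sum_I\sqrt{w_I}$.
\end{lemma}
\begin{proof}
Set $Z'_\omega=\frac12\sum_I\sqrt{w_I}\,g\bigl(I,(\omega_J)_{J\supseteq I}\bigr)$, where the $g$'s are independent standard normals. Then $\Var(Z'_\omega-Z'_{\omega'})$ is the sum of $\frac12\sum_{J\subseteq I}w_J$ over the first disagreements, so $\E\max Z\ge\E\max Z'$. Choose the $\omega_I$ from the largest interval to the smallest, each time taking the larger of two fresh normals. Each chosen normal has mean $\pi^{-1/2}>\frac12$.
\end{proof}

For upper bounds we chain with Shannon entropy $H$ in place of covering numbers, an idea from \cite{RZ16,AAV18}. Let $(Z_a)$ be a centred Gaussian family, and put $\rho(a,b)^2=\Var(Z_a-Z_b)$. A \emph{random index} takes finitely many values, and may depend on $Z$.

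\begin{lemma}\label{L:chain}
For random indices $f,f'$,
\begin{equation}\label{E:link}
\E[Z_f-Z_{f'}]\le2\bigl(\E\rho(f,f')^2\bigr)^{1/2}\bigl(1+H(f)+H(f')\bigr)^{1/2}.
\end{equation}
If random indices $f_0,f_1,\dots$ satisfy $(\E\rho(f,f_n)^2)^{1/2}\le e_n$ and $1+H(f_n)\le h_n$, then
\begin{equation}\label{E:chain}
\E[Z_f-Z_{f_0}]\le2\sum_{n\ge0}(e_n+e_{n+1})(h_n+h_{n+1})^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Write $Z_a-Z_b=\rho(a,b)g_{ab}$, with $g_{ab}$ standard normal or zero, and let $P$ be the law of $(f,f')$. Then
\[
\E\bigl[P(f,f')e^{g_{ff'}^2/4}\bigr]\le\sum_{a,b}P(a,b)\,\E e^{g_{ab}^2/4}\le\sqrt2 .
\]
Jensen's inequality gives $\E g_{ff'}^2\le4(1+H(f,f'))$, and Cauchy--Schwarz gives \eqref{E:link}. Now sum \eqref{E:link} over the pairs $(f_{n+1},f_n)$. The remainder $\E[Z_f-Z_{f_n}]$ is at most $2e_n(H(f)+h_n)^{1/2}$, which tends to $0$ if the series converges.
\end{proof}

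Recall Gibbs' inequality: $H(\nu)\le-\E\log Q(\nu)$ for any weights $Q\ge0$ with sum at most $1$.

\begin{lemma}\label{L:entropy}
If $\nu$ is an integer-valued random variable, $0<p\le1$ and $0<q<1$, then $H(\nu)\le C_{p,q}(\E|\nu|^p)^q$.
\end{lemma}
\begin{proof}
Let $\alpha=\P\{\nu\ne0\}\le\E|\nu|^p$. Since $\sum_{n\ne0}(4n^2)^{-1}<1$,
\[
H(\nu)\le\alpha\log(e/\alpha)+\E[\log(4\nu^2);\,\nu\ne0]\le C_q\alpha^q+C_{p,q}\E|\nu|^{pq}.
\]
Apply Jensen's inequality to the last term.
\end{proof}

\subsection{Main results}
For a nonnegative function $v$ on $\{1,\dots,N-1\}$ define
\[
\Theta_N(v)=\Biggl(\ \sum_{k\ge0:\ 2^k<N}\Bigl(\frac{v(2^k)}{2^k}\Bigr)^{2/3}\Biggr)^{3/2}.
\]

\subsubsection{Rare diapause}
\begin{Thm}\label{T:diapause}
In the diapause model, with $v$ given by \eqref{E:vdia},
\[
c\,\Theta_d(v)\le\Gamma\le C\,\Theta_d(v).
\]
The constants do not depend on $d$, $A$, $\Delta$ or the law of the vital rates.
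\end{Thm}

In particular, $\Gamma=0$ exactly when $M_t$ is a random scalar multiple of a fixed matrix. (This case has to be excluded from \cite[Corollary for rare diapause]{ST15}.)

\subsubsection{Homogeneous landscapes}
\begin{Thm}\label{T:lattice}
Let $\M$ be the two-way nearest-neighbour graph on $\{0,\dots,N-1\}^m$, with $N\ge2$. Suppose that $v(x,y)$ depends only on $x-y$, and let $v_i(r)$ be its value at displacement $r$ along the $i$th axis. Then
\[
c\max_i\Theta_N(v_i)\le\Gamma\le Cm\sum_{i=1}^m\Theta_N(v_i).
\]
\end{Thm}

For $v(r)=r$ we have $\Theta_N\asymp(\log N)^{3/2}$. This special case is a version of the $\log^{3/4}$ law for curves in planar white noise, found by Leighton and Shor \cite{LS89} and developed in \cite{Ta14,DW23,OPW25}. Two ideas in our proof come from those works. One is to build a good curve by adding bumps scale by scale. The other is that the deviations of a curve at successive scales are square summable. What Theorems \ref{T:diapause} and \ref{T:lattice} add is a two-sided formula for every translation-invariant variogram, with no scaling, monotonicity or concavity assumption.

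\subsubsection{General networks}
For a two-way graph put
\[
\theta=\max_{x\ne y}\frac{v(x,y)}{\delta(x,y)}.
\]
The lower bound of \cite[Section 4.2]{ST15}, applied to the best pair of sites, is $\Gamma\ge c\theta$. Let $\K(\M)$ be the supremum of $\Gamma/\theta$ over all migration models on $\M$ with $\theta>0$. It measures how far that bound can fall below the truth.

\begin{Thm}\label{T:network}\leavevmode
\begin{enumerate}
\item[(a)] Every connected two-way graph on $d\ge2$ sites satisfies
\[
c\log d\le\K(\M)\le C\log d\cdot\log(1+\delta_*)\le C\log^2d .
\]
\item[(b)] For every $d\ge2$ there is a connected planar two-way graph on $d$ sites, each with at most three neighbours, for which $\K(\M)\ge c\log^2d$.
\item[(c)] The box in Theorem \ref{T:lattice} has $\K(\M)\asymp_m(\log N)^{3/2}$.
\end{enumerate}
The lower bounds are achieved with Gaussian log growth rates.
\end{Thm}

Complete graphs have $\delta_*=1$, so both ends of the range from $\log d$ to $\log^2d$ occur. Bubeck, Coester and Rabani \cite{BCR23} found the same range for a different quantity, the randomised competitive ratio of a metrical task system. They too use recursive diamond-like graphs at the upper end and ultrametric subsets at the lower end. We use no reduction between the two problems.

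\section{Trajectories}\label{sec:traj}
We first pass to a Brownian problem. This step is routine, and parallels \cite{CKM01,CMS02}.

A \emph{trajectory} on $[0,T]$ is a right-continuous step function $f$ with values in the sites. Its \emph{cost} is $|f|=\sum_t\delta(f(t-),f(t))$. For continuous $w:[0,T]\to\R^d$, let $f[w]$ be the sum, over the intervals on which $f$ is constant, of the increment of the occupied coordinate of $w$. For $b>0$ put
\[
F_b(w)=\sup_f\bigl(f[w]-b|f|\bigr).
\]
Let $[w]$ be the largest $\frac13$-H\"older constant of a coordinate of $w$. An increment over time $t$ is at most $[w]t^{1/3}\le b+[w]^3t/b^2$, so
\begin{equation}\label{E:holder}
-[w]T^{1/3}\le F_b(w)\le b+[w]^3T/b^2 .
\end{equation}
Moreover $f[w]-b|f|\le F_{b/2}(w)-b|f|/2$. On a set where $[w]$ is bounded, therefore, only trajectories of bounded cost matter, and $F_b$ is Lipschitz in the uniform norm.

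Let $B$ be a centred Brownian motion with $\Var(B_1^{(x)}-B_1^{(y)})=v(x,y)$. Then $Z_f=f[B]$ is a centred Gaussian family, with
\[
\rho(f,g)^2=\int_0^Tv(f(t),g(t))\,dt .
\]
Set $u(T)=\E F_1(B)$. By continuity of $B$, this is the supremum of $\E\max_{f\in\F}(Z_f-|f|)$ over finite families $\F$. Prescribing $f(0)$ lowers it by at most $\delta_*$. By Sudakov--Fernique, $u$ depends on $B$ only through $v$, and is monotone in $v$. Cutting trajectories shows that $u$ is subadditive, and it is locally bounded by \eqref{E:holder}. Hence
\[
\Gamma(\M,v)=\lim_{T\to\infty}u(T)/T
\]
exists. A change of time gives $\Gamma(\M,\lambda v)=\lambda\Gamma(\M,v)$.

Suppose that $\F$ is a finite family of \emph{loops}, meaning that they all start and end at one common site. Concatenating the best loops from successive time blocks gives
\begin{equation}\label{E:loops}
\Gamma(\M,v)\ge T^{-1}\Bigl(\E\max_{f\in\F}Z_f-\max_{f\in\F}|f|\Bigr).
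\end{equation}

\begin{lemma}\label{L:reduce}
The limit \eqref{E:Gamma} exists and equals $\Gamma(\M,v)$. For diapause, $\M$ is to be taken as the one-way cycle $x\to x+1$ on $\Z/d\Z$, and $v(x,y)=v(x-y)$.
\end{lemma}
\begin{proof}
The penalty changes $a(\epsilon)$ by $O(\epsilon)$, so take $\Delta=0$. Multiplying all matrices by a constant, take $a(0)=0$.

In the diapause model give an individual in stage $j$ at time $t$ the label $x=t-j$. Development preserves the label, with log weight $X_t^{(x)}=Y_t^{(t-1-x)}$, and a delay raises it by one. We obtain a migration model on the one-way cycle whose steps are independent, with law of period $d$. Over a period each $X^{(x)}$ has total mean $0$, and $X^{(x)}-X^{(y)}$ has total variance $d\,v(x-y)$. Each edge has positive weight at least once per period. What follows applies to both models.

Fix $T$ and a site $o$. Put $L=\log\epsilon^{-1}$, and let $n\sim TL^2$ be a multiple of $d$. By super- and submultiplicativity,
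\[
n^{-1}\E\log R_n(o,o)\le a(\epsilon)\le n^{-1}\E\log\|R_n\|.
\]
Define $w_\epsilon(iT/n)=L^{-1}\sum_{t\le i}X_t$, and interpolate linearly. By Donsker's theorem $w_\epsilon$ converges in law to $B$. The $q$th moments of its increments over time $t$ are $O(t^{q/2})$, so by Kolmogorov's criterion every moment of $[w_\epsilon]$ is bounded. It follows from \eqref{E:holder} and the Lipschitz property that $F_b(w_\epsilon)$ has bounded second moment, and that
\[
\E F_b(w_\epsilon)\to\E F_b(B)=b\,u(T/b^2).
\]

For the upper bound fix $0<\eta<\frac12$. Consider the event that $\log A_t(y,x)-X_t^{(x)}\le\eta L$ for all $x,y$ and all $t\le n$. Its complement has probability $O(L^{-q})$ for every $q$. Since $\E(\log_+\|R_n\|)^2=O(n^2)$, the complement is negligible. Expand $\|R_n\|$ as a sum over sequences of sites $x_0,\dots,x_n$. On our event a sequence with $k$ moves has weight at most $\epsilon^{\eta k}\exp\{LF_{1-2\eta}(w_\epsilon)\}$. The factors $\epsilon^{\eta k}$ sum to at most $d(1+d\epsilon^\eta)^n=O(1)$. Thus
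\[
\limsup_{\epsilon\downarrow0}La(\epsilon)\le T^{-1}(1-2\eta)\,u\bigl(T/(1-2\eta)^2\bigr).
\]

For the lower bound fix a finite family $\F$. To each $f\in\F$ assign a deterministic sequence of sites, from $o$ to $o$, that follows $f$ on the time scale $n/T$. It carries out each jump, and the passages from and to $o$, along a shortest path in $O(1)$ steps, using edges when they are available. Its log weight is at least $L(f[w_\epsilon]-|f|-2\delta_*)$ plus an error whose expected absolute value is $O(1)$. Taking the best of these sequences, and then the supremum over $\F$, gives
\[
\liminf_{\epsilon\downarrow0}La(\epsilon)\ge(u(T)-2\delta_*)/T.
\]
Let $T\to\infty$ and then $\eta\to0$.
\end{proof}

\section{Diapause and homogeneous landscapes}
In this section the \emph{path} is the two-way graph on $\{0,\dots,N-1\}$, and the \emph{cycle} is the one-way graph on $\Z/N\Z$. In both cases $v(x,y)=v(x-y)$, with $v$ even. Write $\sigma=\sqrt v$, let $k_*$ be the largest $k$ with $2^k<N$, and put $\theta_k=2^{-k}v(2^k)$ for $0\le k\le k_*$. The triangle inequality for $\sigma(x-y)$ and binary expansion give
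\begin{equation}\label{E:binary}
\sigma(r)\le\sum_{k=0}^{k_*}\sigma(2^k)\,\mathbf 1\{r\ge2^k\}
\end{equation}
for $0\le r<N$. On the cycle this holds for all $r\ge0$, by periodicity.

\subsection{Derivation of the upper bound}\label{sec:UB}
We show that $\Gamma\le C\Theta_N(v)$ on both the path and the cycle. The main point is the following approximation statement. It is stated in $L^2$ because $v$ may grow quadratically over some ranges of distance.

\begin{Claim}\label{C:approx}
Let $g$ be chosen at random from a finite set of nondecreasing right-continuous step functions on $[0,1]$, with $g(0)=0$ and $\E g(1)\le1$. There are random functions $g_n$, $n\ge0$, determined by $g$, and numbers $\beta_n>0$, such that
\[
H(g_n)\le C2^n,\qquad\bigl(\E\|g-g_n\|_2^2\bigr)^{1/2}\le2^{-n}\beta_n,
\]
and
\begin{equation}\label{E:beta}
\sum_n\beta_n^2\le C,\qquad\beta_{n+1}\le2^{1/8}\beta_n .
\end{equation}
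\end{Claim}

The proof is deferred to section \ref{sec:claim}.

Let $\F$ be a finite family of trajectories starting at $0$. We regard them as integer-valued functions whose total variation is their cost, lifting them to $\Z$ in the case of the cycle. Let $f$ maximise $Z_f-|f|$ over $\F$, and put $V=1+\E|f|$. Write $f=f^+-f^-$, where $f^+$ and $f^-$ accumulate the upward and downward jumps.

Apply the Claim to $f^\pm(T\,\cdot)/V$, undo the scaling, and subtract the two approximations. Then replace the result by a nearest member $f_n$ of $\F$ in $L^2$. This last step at most doubles the error and does not increase the entropy. We obtain
\[
H(f_n)\le C2^n,\qquad\Bigl(\E\,\frac1T\int_0^T|f-f_n|^2\,dt\Bigr)^{1/2}\le r_n:=V2^{-n}\beta_n,
\]
for a new sequence $\beta_n$ that still satisfies \eqref{E:beta}. By \eqref{E:binary} and the inequalities of Minkowski and Chebyshev,
\[
\bigl(\E\rho(f,f_n)^2\bigr)^{1/2}\le e_n:=\sqrt T\sum_{k}\sqrt{2^k\theta_k}\,\min\{1,r_n2^{-k}\}.
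\]

Put $\kappa_{nk}=\min\{2^k/r_n,\,r_n/2^k\}^{1/2}$. Since $r_{n+1}\le2^{-7/8}r_n$, the row and column sums of $\kappa$ are at most $C$. Using $2^n=V\beta_n/r_n$ and H\"older's inequality,
\begin{align*}
\sum_n2^{n/2}e_n&=\sqrt{TV}\sum_{n,k}\kappa_{nk}\sqrt{\beta_n\theta_k}\\
&\le\sqrt{TV}\Bigl(\sum_{n,k}\kappa_{nk}\beta_n^2\Bigr)^{1/4}\Bigl(\sum_{n,k}\kappa_{nk}\theta_k^{2/3}\Bigr)^{3/4}
\le C\sqrt{TV\Theta_N(v)} .
\end{align*}
By \eqref{E:chain}, $\E[Z_f-Z_{f_0}]\le C\sqrt{TV\Theta_N(v)}$. Comparing $f_0$ with a constant trajectory in \eqref{E:link} gives $\E Z_{f_0}\le C\sqrt{T\max v}$. Hence
\begin{align*}
\E\bigl[Z_f-|f|\bigr]&\le C\sqrt{TV\Theta_N(v)}-V+1+C\sqrt{T\max v}\\
&\le CT\Theta_N(v)+1+C\sqrt{T\max v}.
\end{align*}
This bound is uniform in $\F$. Divide by $T$ and let $T\to\infty$.

\subsection{Derivation of the lower bound}\label{sec:LB}
We show that $\Gamma\ge c\Theta_N(v)$ on the path. We may assume that some $\theta_k$ is positive.

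\smallskip\noindent\emph{Choice of scales.}
Call $k$ \emph{dominant} if $\theta_j\le2^{|j-k|/2}\theta_k$ for all $j$. For any $i$, a maximiser $k$ of $2^{-|k-i|/2}\theta_k$ is dominant, and satisfies $\theta_i\le2^{-|k-i|/2}\theta_k$. Therefore
\[
\sum_i\theta_i^{2/3}\le C\sum_{k\text{ dominant}}\theta_k^{2/3}.
\]
If $k$ is dominant and $j\le k$, then
\begin{equation}\label{E:decay}
\sigma(2^j)\le2^{-(k-j)/4}\sigma(2^k).
\end{equation}
Since $\sum_{i\ge16}2^{-i/4}<\frac12$, \eqref{E:binary} gives $\sigma(r)\le\frac12\sigma(2^k)$ for integers $0\le r\le2^{k-16}$. By the triangle inequality,
\begin{equation}\label{E:window}
v(s)\ge\tfrac14v(2^k)\quad\text{if }0\le s<N\text{ and }|s-2^k|\le2^{k-16}.
\end{equation}

Sort the dominant indices below $k_*$ by their residue modulo $17$. If $k_*$ is dominant, put it in a class of its own. One of these classes, $J$, has $S:=\sum_{k\in J}\theta_k^{2/3}\ge c\,\Theta_N(v)^{2/3}$. By construction,
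\begin{equation}\label{E:sparse}
\sum_{k\in J}2^k<N,\qquad m_k:=\sum_{j\in J,\ j<k}2^j\le2^{k-16}\quad(k\in J).
\end{equation}

\smallskip\noindent\emph{The trajectories.}
Let $\lambda>0$. For $k\in J$ let $\eta_k$ be the element of $2^{\Z}$ in $(\frac12\lambda\theta_k^{1/3},\lambda\theta_k^{1/3}]$, and put $T_k=2^{k+2}/\eta_k$. For $j<k$ in $J$, the dominance of $j$ gives $T_k/T_j\ge\frac12\,2^{5(k-j)/6}\ge4$. Let $T=\max T_k$.

For each $k\in J$ cut $[0,T)$ into half-open intervals of length $T_k$, said to be of level $k$. Let $\I$ be the family of all these intervals. An interval lies within one quarter of any larger interval that contains it.

For $I$ of level $k$, let $\psi_I$ be the continuous function that vanishes off $I$, equals $2^k$ on the middle half of $I$, and has slopes $\pm\eta_k$ on the outer quarters. For $\omega\in\{0,1\}^\I$ put $g_\omega=\sum_I\omega_I\psi_I$, and let $f_\omega$ be the right-continuous version of $\lfloor g_\omega\rfloor$. By \eqref{E:sparse}, these are loops at $0$ in the path.

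\smallskip\noindent\emph{Cost.}
The derivatives $\psi_I'$ are orthogonal in $L^2$. Hence
\[
\int_0^T|g_\omega'|\,dt\le T\Bigl(\sum_{k\in J}\eta_k^2\Bigr)^{1/2}\le T\lambda\sqrt S .
\]
With $k_0=\min J$, the function $g_\omega$ is linear on each of $4T/T_{k_0}\le T\eta_{k_0}\le T\lambda\sqrt S$ intervals. Rounding adds at most $1$ to the variation on each. Thus $|f_\omega|\le2T\lambda\sqrt S$.

\smallskip\noindent\emph{Gain.}
Let $I$, of level $k$, be a first disagreement of $\omega$ and $\omega'$. On its middle half, $|g_\omega-g_{\omega'}|$ lies between the integers $2^k-m_k$ and $2^k+m_k$. So does $|f_\omega-f_{\omega'}|$, almost everywhere. By \eqref{E:window},
\[
\int_Iv(f_\omega-f_{\omega'})\,dt\ge w_I:=\tfrac18T_k\,v(2^k).
\]
By \eqref{E:decay}, $\sum_{I'\subseteq I}w_{I'}=\frac18T_k\sum_{j\in J,\,j\le k}v(2^j)\le2w_I$. So Lemma \ref{L:tree} applies, and
\[
\E\max_\omega Z_{f_\omega}\ge\frac14\sum_{k\in J}\frac T{T_k}\sqrt{\frac{T_kv(2^k)}8}
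=\frac T4\sum_{k\in J}\sqrt{\frac{\theta_k\eta_k}{32}}\ge\frac{T\sqrt\lambda\,S}{32}.
\]
Now \eqref{E:loops}, with $\lambda=S/128^2$, gives
\[
\Gamma\ge\frac{\sqrt\lambda\,S}{32}-2\lambda\sqrt S=2^{-13}S^{3/2}\ge c\,\Theta_N(v).
\]

\begin{proof}[Proof of Theorem \ref{T:diapause}]
Lemma \ref{L:reduce} and section \ref{sec:UB} give the upper bound. For the lower bound we compare the cycle with the path on the same sites, with the same variogram.

Write a trajectory on the path as $f=f^+-f^-$, where $f^\pm$ are nondecreasing, integer-valued, and have variations adding up to $|f|$. Modulo $d$ they are trajectories on the cycle, with cost at most their variation. Also
\[
v(f-g)\le2v(f^+-g^+)+2v(f^--g^-).
\]
Apply Sudakov--Fernique to $Z_f-|f|$ and $\sqrt2Z'_{f^+}+\sqrt2Z''_{f^-}-|f|$, where $Z',Z''$ are independent copies of the family on the cycle. It gives
\[
\Gamma(\mathrm{path},v)\le2\,\Gamma(\mathrm{cycle},2v)=4\,\Gamma(\mathrm{cycle},v).\qedhere
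\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lattice}]
For the lower bound, restrict the trajectories to one axis. For the upper bound, note that $v(x,y)\le m\sum_iv_i(x_i-y_i)$, and that the cost of a trajectory is the sum of the costs of its coordinates. Comparison with a sum of $m$ independent one-dimensional environments gives $\Gamma\le\sum_i\Gamma(\mathrm{path},mv_i)\le Cm\sum_i\Theta_N(v_i)$.
\end{proof}

\subsection{Proof of Claim \ref{C:approx}}\label{sec:claim}
For a dyadic interval $I\subseteq[0,1]$ let $s_I\ge0$ be the slope of the chord of $g$ over $I$. The left and right halves of $I$ have slopes $s_I+y_I$ and $s_I-y_I$, where $y_I=z_Is_I$ with $|z_I|\le1$. (Take $z_I=0$ if $s_I=0$.) The dyadic piecewise linear interpolants converge to $g$ in $L^2$, so
\begin{equation}\label{E:schauder}
g(t)=g(1)t+\sum_{j\ge0}\ \sum_{|I|=2^{-j}}y_I\Lambda_I(t),\qquad\Lambda_I(t)=\operatorname{dist}(t,\R\setminus I).
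\end{equation}

Let $\E_j$ denote expectation combined with averaging over the $2^j$ intervals of length $2^{-j}$. Take $p=5/6$, and set $b_j=(\E_j[s_I^pz_I^2])^{1/2}$. By the binomial series,
\[
\tfrac12(1+z)^p+\tfrac12(1-z)^p\le1-\tfrac5{72}z^2\qquad(|z|\le1).
\]
Thus $\E_{j+1}s_I^p\le\E_js_I^p-\frac5{72}b_j^2$. Since $\E_0s_I^p=\E g(1)^p\le1$, we have $\E_js_I^p\le1$ for all $j$, and $\sum_jb_j^2\le15$. H\"older's inequality gives
\begin{equation}\label{E:lp}
\E_j|y_I|^p=\E_j\bigl[(s_I^pz_I^2)^{p/2}(s_I^p)^{1-p/2}\bigr]\le b_j^p .
\end{equation}

Fix $n$. In \eqref{E:schauder}, round each $y_I$ with $|I|=2^{-j}$ towards zero, to an integer multiple $\tau_j\nu_I$ of
\[
\tau_j=b_j2^{3(j-n)/2}.
\]
Levels with $b_j=0$ vanish and are omitted. The term $g(1)t$ is treated as a second level $0$, with $1$ in place of $b_0$. Call the result $g_n$.

A coefficient changes by at most $\min\{\tau_j,|y_I|\}$, whose square is at most both $\tau_j^2$ and $\tau_j^{2-p}|y_I|^p$. The functions $\Lambda_I$ of level $j$ have disjoint supports and are bounded by $2^{-j}$. By \eqref{E:lp}, the root mean square $L^2$ error from level $j$ is therefore at most
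\[
2^{-j}\min\bigl\{\tau_j,\ \tau_j^{7/12}b_j^{5/12}\bigr\}
=2^{-n}b_j\min\bigl\{2^{(j-n)/2},\ 2^{-(j-n)/8}\bigr\}.
\]
So we may take $\beta_n=2^{-n/8}+\sum_jb_j2^{-|j-n|/8}$. The first condition in \eqref{E:beta} follows from Young's convolution inequality, and the second holds term by term.

Finally, \eqref{E:lp} gives $\E_j|\nu_I|^p\le2^{-5(j-n)/4}$. Apply Lemma \ref{L:entropy} with $q=9/10$ when $j>n$, and with $q=7/10$ when $j\le n$. By concavity of $x^q$,
\[
\sum_{|I|=2^{-j}}H(\nu_I)\le C2^j2^{-5q(j-n)/4}=C2^n2^{-|j-n|/8}.
\]
Summing over the levels gives $H(g_n)\le C2^n$.\qed

\section{General networks}
Here $\M$ is two-way, so $\delta$ is a metric. Part (c) of Theorem \ref{T:network} follows from what we have already proved. On a box, $\delta$ is itself a variogram, that of a sum of independent Gaussian random walks in the coordinates. Since $v\le\theta\delta$, monotonicity gives $\K(\M)=\Gamma(\M,\delta)$, and Theorem \ref{T:lattice} applies with $v_i(r)=r$.

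\subsection{Proof of the upper bound}
Let $f$ maximise $Z_f-|f|$ over a finite family of trajectories starting at a site $o$. Filling in the jumps with shortest paths, write $f(t)=x_{s(t)}$. Here $o=x_0,x_1,\dots,x_{|f|}$ is a walk in $\M$, and $s$ is nondecreasing with $s(0)=0$. Let $K\ge0$ be the least integer with $2^K\ge\delta_*$, and put $V=2^K+\E|f|$.

We construct an approximation $f_k$ for every integer $k\le K$, including the negative ones. Set $f_K\equiv o$. Now let $k<K$ and $r=2^k$.

\smallskip\noindent\emph{The timing.}
Cut $[0,T]$ into $\lceil V/r\rceil\le2V/r$ equal intervals. On each, let $s_k$ be the value of $s$ at the left endpoint, rounded down to a multiple of $r\vee1$. Then
\[
\E\int_0^T(s-s_k)\,dt\le2rT .
\]
The function $s_k/(r\vee1)$ is specified by $\lceil V/r\rceil$ nonnegative integer increments, whose means have average at most $r\wedge1$. Lemma \ref{L:entropy}, with $p=1$ and $q=\frac12$, gives
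\[
H(s_k)\le C(V/r)(r\wedge1)^{1/2}.
\]
For $k<0$ we put $f_k(t)=x_{s_k(t)}$. The walk itself has entropy at most $CV\log d$, by Gibbs' inequality with weight $\frac12(2d)^{-n}$ for each walk of length $n$. Hence
\begin{equation}\label{E:fine}
2^k\bigl(1+H(f_k)\bigr)\le C2^{k/2}V\log d\qquad(k<0).
\end{equation}

\smallskip\noindent\emph{The route.}
For $k\ge0$ we also coarsen the walk. The telescoping of volume ratios below is familiar from majorising measures \cite{Ta14} and from \cite{FRT04}. Let $n(x,r)$ be the number of sites within distance $r$ of $x$. Scan the sites in decreasing order of $n(\cdot,2r)$, and keep a site if its closed $2r$-ball misses those of the sites already kept. Every $x$ then has a kept site $\pi(x)$ with
\[
\delta(x,\pi(x))\le4r,\qquad n(\pi(x),2r)\ge n(x,2r).
\]
Put $f_k(t)=\pi(x_{s_k(t)})$. It is determined by $s_k$ and the sequence $z_i=\pi(x_{ir})$, $0\le i\le|f|/r$. Successive $z_i$ are within distance $9r$.

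For kept sites $z,z'$ within distance $9r$ put $Q(z,z')=n(z',2r)/n(z,11r)$. The balls are disjoint, so $\sum_{z'}Q(z,z')\le1$. For each of the $r$ indices $l$ with $(i-1)r<l\le ir$, we have $\delta(x_l,z_{i-1})\le5r$ and $\delta(x_l,x_{ir})\le r$. Hence
\[
Q(z_{i-1},z_i)\ge n(x_l,r)/n(x_l,16r).
\]
Apply Gibbs' inequality with weight $\frac12\prod_i\frac12Q(z_{i-1},z_i)$ for the sequence $(z_i)$, and average the logarithm of the last bound over $l$. Together with the bound on $H(s_k)$, this gives
\[
2^k\bigl(1+H(f_k)\bigr)\le CV+\E\sum_{l=1}^{|f|}\log\frac{n(x_l,2^{k+4})}{n(x_l,2^k)}\qquad(0\le k<K).
\]
For each $l$ the logarithms sum over $k$ to at most $4\log d$. Since $K+1\le C\log d$ and $2^K\le V$,
\begin{equation}\label{E:coarse}
\sum_{k=0}^K2^k\bigl(1+H(f_k)\bigr)\le CV\log d .
\end{equation}

\smallskip\noindent\emph{Chaining.}
For all $k\le K$ we have $\E\rho(f,f_k)^2\le\theta\,\E\int\delta(f,f_k)\,dt\le6\theta2^kT$. Apply \eqref{E:chain} to $f_K,f_{K-1},\dots$, and use \eqref{E:fine}, \eqref{E:coarse} and Cauchy--Schwarz:
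\[
\E Z_f\le C\sqrt{\theta T}\sum_{k\le K}\bigl(2^k(1+H(f_k))\bigr)^{1/2}\le C\sqrt{\theta TV(K+1)\log d}.
\]
It follows that $\E[Z_f-|f|]\le C\theta T(K+1)\log d+2^K$. As $K+1\le C\log(1+\delta_*)$, this proves the upper bound in Theorem \ref{T:network}(a).

\subsection{Environments made of bumps}\label{sec:bumps}
Both lower bounds use a construction in the manner of Assouad \cite{As83}. Suppose that for each of finitely many $r\in2^\Z$ we have a family of \emph{bumps of scale $r$}. These are $1$-Lipschitz functions $\phi$ on the sites, with $|\phi|\le r/2$ and with pairwise disjoint supports. With independent standard normals $g_\phi$, drawn afresh at each time, put
\begin{equation}\label{E:bumps}
X^{(x)}=\sum_r\ \sum_{\phi\text{ of scale }r}r^{-1/2}\phi(x)\,g_\phi .
\end{equation}
At most two bumps of each scale contribute to $v(x,y)$. Hence
\[
v(x,y)\le\sum_r2r^{-1}\min\{r,\delta(x,y)\}^2\le8\delta(x,y),
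\]
so $\theta\le8$. We may take $A_t$ to be the adjacency matrix of $\M$.

\subsection{Networks that attain the upper bound}
We use the Laakso graphs \cite{La02,LP01}. The graph $G_0$ is an edge joining two terminals. The graph $G_k$ is made of six copies of $G_{k-1}$, glued at their terminals. One leads from the first terminal to a \emph{fork}. Two parallel \emph{arms}, each made of two copies in series, lead to a second fork. The last copy leads from there to the second terminal.

The graph $G_n$ is planar, has maximum degree three, and has at most $6^n$ vertices for $n\ge1$. Its terminals have degree one and are at distance $4^n$, and every vertex lies on a shortest path between them. For each $k\le n$ it consists of $6^{n-k}$ copies of $G_k$ that meet only at their terminals.

To each such copy, for $1\le k\le n$, attach a bump of scale $4^k$. On one arm it equals the distance to the nearer fork, on the other arm it equals minus that distance, and elsewhere it is zero. Use the environment \eqref{E:bumps}.

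Let $\tau>0$ and $T=4^n\tau$. Consider the trajectories that follow a shortest path from the first terminal towards the second, spending time $\tau$ at each vertex, and jump back to the start at time $T$. They are loops of cost at most $2\cdot4^n$. For $1\le k\le n$ cut $[0,T)$ into intervals of length $4^k\tau$, and let $\I$ be the family of all these intervals. During such an interval $I$ the trajectory crosses one copy of $G_k$. Index the trajectories by $\omega\in\{0,1\}^\I$, where $\omega_I$ specifies the arm taken in that copy.

If $I$ is a first disagreement, the two trajectories cross the same copy of $G_k$ by opposite arms. Keeping only the bump of that copy, and writing $h=4^{k-1}$, we get
\[
\int_Iv(f_\omega,f_{\omega'})\,dt\ge4^{-k}\tau\sum_{|i|\le h}4(h-|i|)^2\ge4^{-k}\tau\,\frac{8h^3}3\ge w_I:=\frac{16^k\tau}{25}.
\]
Here $\sum_{J\subseteq I}w_J\le\frac43w_I$, and each of the $n$ levels contributes $4^n\sqrt\tau/5$ to $\sum_I\sqrt{w_I}$. Lemma \ref{L:tree} and \eqref{E:loops}, with $\sqrt\tau=80/n$, give
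\[
\Gamma\ge\frac1\tau\Bigl(\frac{n\sqrt\tau}{20}-2\Bigr)=\frac{n^2}{3200}.
\]

For $d\ge6$ take $n=\lfloor\log_6d\rfloor$. Bring the number of sites up to $d$ by attaching to a terminal a path on which all bumps vanish. For $d<6$ a path suffices, by part (c). This proves Theorem \ref{T:network}(b).

On a line, each additional scale of choices increases the cost of a trajectory. In $G_n$ all the routes have the same length, so the choices are free. This accounts for the difference between the exponents $3/2$ and $2$.

\subsection{Proof of the lower bound for every network}
Mendel and Naor \cite[Theorem 1.1]{MN07} proved that, for $0<\eta<1$, every metric space with $d$ points has a subset of at least $d^{1-\eta}$ points that embeds in an ultrametric space with distortion at most $C/\eta$. Take $\eta=\frac12$, and round the distances down to powers of two. We obtain a set $S$ of at least $\sqrt d$ sites, and an ultrametric $\hat\delta$ on $S$ with nonzero values in $2^\Z$, such that $\hat\delta\le\delta\le C_0\hat\delta$ for an absolute constant $C_0$.

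Define \emph{clusters} recursively, beginning with $S$. A cluster of $\hat\delta$-diameter $r>0$ has as \emph{children} its equivalence classes for the relation $\hat\delta<r$. Give each such child $U$ the bump $(r/2-\delta(\cdot,U))_+$, of scale $r$. Since $\delta(U,S\setminus U)\ge r$, the bumps of one scale have disjoint supports, and on $S$ the bump of $U$ equals $\frac r2\mathbf 1_U$. Use the environment \eqref{E:bumps}. The generator of $B$ is $\cL=\frac12\sum_\phi\partial_\phi^2$, where $\partial_\phi$ is the derivative in the direction $r^{-1/2}\phi$.

For $W\in\R^d$ define $\Phi_{\{x\}}(W)=W(x)$. For a cluster $U$ of diameter $r>0$, with children $U_1,U_2,\dots$, define
\[
\Phi_U=\beta^{-1}\log\sum_i\pi_ie^{\beta\Phi_{U_i}},\qquad\beta=\frac b{C_0r}.
\]
The probability vector $\pi$ and the number $b>0$ depend on $U$, and are chosen below. Each $\Phi_U$ depends only on the coordinates in $U$, is nondecreasing in them, commutes with adding a constant, and lies between $\min_UW$ and $\max_UW$. Its derivatives of each positive order are bounded.

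Let $p$ be the probability vector proportional to $\pi_ie^{\beta\Phi_{U_i}}$. Then $\partial_\phi^2\Phi_U$ equals $\sum_ip_i\partial_\phi^2\Phi_{U_i}$ plus $\beta$ times the variance of $i\mapsto\partial_\phi\Phi_{U_i}$ under $p$. For the bump of $U_j$ this variance is $\frac r4p_j(1-p_j)$. Hence
\begin{equation}\label{E:generator}
\cL\Phi_U\ge\sum_ip_i\,\cL\Phi_{U_i}+\frac b{8C_0}\sum_ip_i(1-p_i).
\end{equation}

Suppose now that $W$ is a $1$-Lipschitz function of the site. Then the numbers $\beta\Phi_{U_i}$ differ by at most $b$. Let $n=\#U$ and $n_i=\#U_i$, ordered so that $n_1\ge n_2\ge\cdots$. We choose $\pi$ and $b$, independently of $W$, so that
\begin{equation}\label{E:choice}
\sum_ip_i\log(n/n_i)\le22\,b\sum_ip_i(1-p_i).
\end{equation}
The division into cases is taken from \cite{BBM06}.

\smallskip\noindent\textbf{Case 1:} $l^2n_l\ge n$ for some $l\ge2$.
Let $\pi$ be uniform on $\{1,\dots,l\}$, and let $b=\frac12\log l$. Then $p_i\le l^{-1/2}\le\frac34$, so $\sum_ip_i(1-p_i)\ge\frac14$. The left side of \eqref{E:choice} is at most $2\log l=4b$, and \eqref{E:choice} holds.

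\smallskip\noindent\textbf{Case 2:} there is no such $l$.
With $\alpha=\sqrt{n_2/n}$,
\[
1-\frac{n_1}n\le\int_1^\infty\min\{\alpha,1/x\}^2\,dx=2\alpha-\alpha^2 .
\]
Thus $\sqrt n\le\sqrt{n_1}+\sqrt{n_2}$, and $\log(n/n_1)\le2\sqrt q$, where $q=n_2/n_1$. Take $b=\frac12+\frac14\log q^{-1}$, and let $\pi$ be supported on $\{1,2\}$ with $\pi_2/\pi_1=e^{-b}$. Then $\sqrt q/e\le p_2/p_1\le1$, so $p_1\ge\frac12$ and $\sqrt q\le2ep_2$. The left side of \eqref{E:choice} is
\[
\log(n/n_1)+p_2\log q^{-1}\le p_2(4e+\log q^{-1})\le22\,bp_2\le22\,b\cdot2p_1p_2,
\]
as required.

\smallskip
By \eqref{E:generator}, \eqref{E:choice} and induction, $\cL\Phi_U(W)\ge(176C_0)^{-1}\log\#U$ for every cluster $U$ and every $1$-Lipschitz $W$.

Fix $h>0$, set $W_0=0$, and define
\[
W_{i+1}(y)=\max_x\bigl\{W_i(x)+B^{(x)}_{(i+1)h}-B^{(x)}_{ih}-\delta(x,y)\bigr\}.
\]
Each $W_i$ is $1$-Lipschitz, and $W_{i+1}\ge W_i+B_{(i+1)h}-B_{ih}$ coordinatewise. By monotonicity and Taylor's formula,
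\[
\E\Phi_S(W_{i+1})\ge\E\Phi_S(W_i)+h(176C_0)^{-1}\log\#S-O(h^{3/2}),
\]
uniformly in $i$. Each $W_i(y)$ has the form $Z_f-|f|$ for a trajectory on $[0,ih]$, so $\E\Phi_S(W_i)\le u(ih)$. Letting $i\to\infty$ and then $h\to0$ gives $\Gamma\ge c\log d$. Since $0<\theta\le8$, this completes the proof of Theorem \ref{T:network}.

\section{Examples}
\subsection{Diapause}
Suppose that the log vital rates are independent, with average variance $\sigma^2$. Then $v(r)=2\sigma^2$ for $0<r<d$, and $\Gamma\asymp\sigma^2$ however long the life cycle is. A round trip between two cohorts takes $d$ delays, so the two-site argument gives only the order $\sigma^2/d$. With one-way movement, then, the advantage over the best pair can far exceed $\log^2d$.

Suppose instead that nearby ages respond similarly to a given year, with $\Cov(Y_t^{(i)},Y_t^{(j)})=\sigma^2e^{-|i-j|/\ell}$ for $0\le i,j<d$, where $2\le\ell\le d$. Then
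\[
v(r)=2\sigma^2\Bigl[\Bigl(1-\frac rd\Bigr)\bigl(1-e^{-r/\ell}\bigr)+\frac rd\bigl(1-e^{-(d-r)/\ell}\bigr)\Bigr].
\]
This is at most $C\sigma^2\min\{1,r/\ell\}$ for $0<r<d$, and is of that order for $r\le d/2$. Theorem \ref{T:diapause} gives $\Gamma\asymp\sigma^2\ell^{-1}(\log\ell)^{3/2}$.

\subsection{Migration}
In the box of Theorem \ref{T:lattice}, let the covariance of the log growth rates at Euclidean distance $r$ be $\sigma^2\exp\{-(r/\ell)^\alpha\}$, where $0<\alpha\le2$ and $2\le\ell\le N$. Then
\[
\Gamma\asymp_{m,\alpha}\sigma^2\cdot
\begin{cases}
\ell^{-\alpha},&\alpha<1,\\
\ell^{-1}(\log\ell)^{3/2},&\alpha=1,\\
\ell^{-1},&\alpha>1.
\end{cases}
\]
For $\alpha\ne1$ the best pair of sites gives the right order. For exponentially decaying synchrony it falls short by a factor of order $(\log\ell)^{3/2}$.

\end{document}
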